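# The Role of Crossover in the Convergence of Genetic Algorithms: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Under proportional selection alone, the mean fitness of a large population is a ratio of consecutive moments of the objective function. Estivill-Castro proposed this law as a predictor for genetic algorithms in general. He left open how small the population may be, and what justifies operators other than selection.

We answer both questions for crossover on smooth functions of $k$ real variables. The answer depends on one number, the least eigenvalue $\lambda$ of the Hessian at the optimum, normalized to have unit diagonal. Without crossover, precision $\varepsilon$ requires a population of size $\varepsilon^{-k/2+o(1)}$ when $k\ge2$. If $\lambda>1/2$, crossover preserves the moment law asymptotically, including its constant, and reduces this size to $\varepsilon^{-1+o(1)}$ in every dimension. If $\lambda<1/2$, crossover slows convergence from order $1/t$ to order $t^{-2\lambda}$ and raises the size to $\exp\Theta(\varepsilon^{-(1-2\lambda)/(2\lambda)})$. The threshold is the same for every positive crossover probability.

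These statements hold on sufficiently small boxes around the optimum, for almost every shape and position of the box. On arbitrary search spaces they hold under explicit hypotheses on the infinite population.

## 1 Introduction

A user of a genetic algorithm must decide how long to run it, how large a population to keep, and whether to apply crossover. Estivill-Castro [5] addressed the first decision. He showed that with proportional selection alone, as the population size $n$ grows, the expected fitness after $t$ generations tends to

$$E_{\mathcal S}[F^{t+1}]\,/\,E_{\mathcal S}[F^{t}], \tag{1}$$

where $E_{\mathcal S}$ is the average over the search space. On experimental evidence he suggested that (1) also indicates the rate of convergence when other operators are present. He closed with two problems. One is to determine how small $n$ can be. The other is to justify the remaining operators, which in his running example only slowed convergence.

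Earlier work offers several partial views. Qi and Palmieri [10] studied infinite populations of real vectors, where selection concentrates the population and crossover makes its coordinates independent. Dekens and Mirrahimi [4] combined selection and recombination for two real genes, under a bound on the strength of selection and in a limit of small initial variance. Their canonical equation for the dominant genotype formally suggests the exponent $\lambda$ found below. General comparisons between finite and infinite populations, such as Borghi's [1] for an interpolating crossover, have errors that grow exponentially with time, so they reach $O(\log n)$ generations. Population-sizing models [7] assume additively decomposable functions. Proofs that crossover helps [8] or harms [11] concern particular functions of bit strings. Finally, rotating the coordinates of a test function is known to degrade genetic algorithms, an effect attributed to ridges [12, 15].

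We determine exactly how much interaction between variables crossover tolerates near a smooth optimum, and we obtain matching upper and lower bounds on the population size on both sides of this boundary. To our knowledge, the threshold and these bounds for crossover are new. They connect the two problems of [5]: when crossover is useful, its benefit is that a far smaller population achieves the rate (1).

The proof borrows two classical ideas. One is that genes are nearly independent when selection is weak compared with recombination, known as quasi-linkage equilibrium [9]. The other is the critical value $1/2$ for recursions with step size $1/t$, familiar from stochastic approximation [3]. The recursion that arises here is a perturbed form of fictitious play [2].

Section 2 defines the algorithm. Section 3 states and proves the results, Section 4 draws practical consequences, and Section 5 discusses their limits. Our running example is

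$$F_q(x)=\exp\Big(-\frac12\sum_{i=1}^k x_i^2+\frac{q}{k-1}\sum_{i<j}x_ix_j\Big),\qquad 0\le q<1 .$$

## 2 The genetic algorithm on real variables

A chromosome is a point $x=(x_1,\dots,x_b)$ of $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_b$, where each $\mathcal S_i\subset\mathbb R^{d_i}$ is compact and convex with nonempty interior. We call $x_i$ a *gene* and write $x_{-i}$ for the other genes. Put $k=\sum_i d_i$ and $d=\max_i d_i$.

The population $P_0$ consists of $n$ independent uniform points of $\mathcal S$. Each of the $n$ members of $P_{t+1}$ is produced independently, with one child per mating as in [14]:

1. Draw two parents independently from $P_t$, with probabilities proportional to $F$.
2. Draw a *mask*, a subset of $\{1,\dots,b\}$, from a fixed distribution.
3. Copy the genes in the mask from the first parent and the rest from the second.

There is no mutation. We assume that the mask separates any two genes with probability at least $r>0$. This loses no generality, since variables that are never separated can be counted as one gene. One-point and uniform crossover between variables, applied with any positive probability, have $d=1$. Selection alone is the case $b=1$, $d=k$, where we take $r=1$.

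For a probability measure $p$, write $p(f)=\int f\,dp$, and let $\tilde p=Fp/p(F)$ be the law of a parent. Let $G(p)$ be the law of a child. We denote the empirical measure of $P_t$ by $p_t$. The *infinite population* is the sequence $\mu_{t+1}=G(\mu_t)$ with $\mu_0$ uniform.

**Definition 2.1** *The* gap *of $p$ is $g(p)=1-p(F)/\max F$. The* final gap *is $\Gamma_n=\lim_{t\to\infty}E[g(p_t)]$. The problem is* convergent *if $g(\mu_t)\to0$.*

The limit $\Gamma_n$ exists because a finite population eventually consists of copies of one chromosome.

**Definition 2.2** *The function $F$ is* regular *if it is positive and $C^3$ on $\mathcal S$, has a unique maximizer $x^*$, this point is interior, and $H=-\nabla^2F(x^*)/F(x^*)$ is positive definite. Let $D$ be the block-diagonal part of $H$, with one block per gene. We define*

$$\lambda=\lambda_{\min}(D^{-1/2}HD^{-1/2})\in(0,1].$$

Thus $\lambda>1/2$ exactly when $2H-D$ is positive definite. Selection alone has $\lambda=1$. For $F_q$ with $d=1$ we have $\lambda=1-q$.

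After scaling $F$ and changing coordinates affinely within each gene, we may assume that $x^*=0$, $F(0)=1$ and $D=\mathrm{Id}$. The eigenvalues of $H$ then lie in $[\lambda,b]$. Put $Q(x)=x^THx/2$ and $J=\mathrm{Id}-H$, a matrix with zero diagonal blocks. On $\mathcal S$,

$$F=1-Q+O(|x|^3),\qquad e^{-C|x|^2}\le F\le e^{-c_0|x|^2}. \tag{2}$$

The letters $c$ and $C$ denote positive constants independent of $n$ and $t$.

## 3 Crossover has a threshold

**Theorem 3.1** *Let $F$ be regular, let the problem be convergent, and put $\kappa=\min(1,2/d)$.*

*(a) Suppose $\lambda>1/2$. Then $g(\mu_t)\sim k/(2t)$. For each $\varepsilon_0>0$ we have $E[g(p_t)]=(1+o(1))\,g(\mu_t)$ as $n\to\infty$, uniformly in $t\le n^{\kappa-\varepsilon_0}$. Moreover,*

$$\Gamma_n=n^{-\kappa+o(1)}.$$

*(b) Suppose $\lambda<1/2$. There is a vector $v$ with $Hv=\lambda v$ such that $\mu_t(|t^\lambda x-v|^3)\to0$, and hence $t^{2\lambda}g(\mu_t)\to\lambda|v|^2/2$. If $v\neq0$, then*

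$$\Gamma_n=\Theta\big((\log n)^{-2\lambda/(1-2\lambda)}\big).$$

The case $b=1$ of (a) shows that $k/(2t)$ is the gap predicted by (1).

Some hypothesis is needed in (b), since $v=0$ when $F$ and $\mathcal S$ are symmetric about the optimum. The next theorem verifies both hypotheses near any nondegenerate maximum. A *box* is a set $B=\prod_iM_i(\theta_i+[-1,1]^{d_i})$ with $\det M_i>0$ and $\theta_i\in(-1,1)^{d_i}$. When $d=1$, these are the ordinary boxes with $0$ in their interior.

**Theorem 3.2** *Let $F$ be regular, and take the search space to be $\delta B$. For every box $B$, the problem is convergent for all sufficiently small $\delta$. If $\lambda<1/2$, then for almost every $(M,\theta)$ we also have $v\ne0$ for all sufficiently small $\delta$.*

The proof has four steps.

1. Near the optimum, crossover makes the rest of a chromosome almost independent of any given gene (Section 3.1).
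2. Each gene therefore has a nearly Gaussian distribution of width $t^{-1/2}$, whose center relaxes at rate $t^{-\lambda}$. The threshold arises from comparing these two lengths (Section 3.2).
3. On small boxes the center follows a differential equation, whose slow component is generically nonzero (Section 3.3).
4. A finite population behaves in the same way while the relevant gene values have many copies. If $\lambda>1/2$, near-optimal values remain common. If $\lambda<1/2$, they become extinct before the population reaches them (Sections 3.4–3.6).

### 3.1 One generation

Let $m(p)=p(x)$ and $\sigma(p)=p(|x|^3)^{1/3}$. Fix a gene $i$ and a set $I\subset\mathcal S_i$. We write $p(I)$ for the probability of $x_i\in I$, $p^I$ for the conditional law given this event, and $|I|=\sup_{a\in I}|a|$. If $p$ has a continuous positive density, as $\mu_t$ does, we also allow $I$ to be a point $a$. Then $p(a)$ means the marginal density.

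Let $\xi,\xi'$ range over the real coordinates of $x_{-i}$, and define

$$u=\sum_{j\ne i}p^I(|x_j|^3),\qquad \alpha=\sum_\xi|p^I(\xi)-p(\xi)|,\qquad \beta=\sum_{\xi,\xi'}|p^I(\xi\xi')-p(\xi\xi')|.$$

The *linkage* of $I$ is $\ell(p,I)=u+\omega\alpha+\omega^2\beta$, where $\omega$ is a small constant.

**Lemma 3.3** *There are $\omega,\delta_0>0$ with the following properties.*

*(i) If $|I|$, $\sigma(p)$ and $\ell(p,I)$ are at most $\delta_0$, then*

$$\ell(G(p),I)\le(1-r/2)\,\ell(p,I)+C(|I|^3+\sigma(p)^3)\le(1-r/4)\delta_0 .$$

*(ii) Let $a\in I$, $\operatorname{diam}I\le w$, and $|x|\le\rho$ on the support of $p$. With $\varphi_i(p)=-\log p(F)-p(Q(0,x_{-i}))$,*

$$\log\frac{G(p)(I)}{p(I)}=\varphi_i(p)-\frac{|a|^2}2+a\cdot(Jm(p))_i+O\big(\ell(p,I)+|I|^3+w(\rho+w)\big).$$

*(iii) For any two coordinates in different genes, $|\mathrm{Cov}_{G(p)}|\le(1-r)|\mathrm{Cov}_p|+C\sigma(p)^3$.*

*The constants remain valid when $\mathcal S$ is replaced by a smaller search space containing $0$.*

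**Proof:** For any probability measure $\pi$ and any monomial $f$ of degree 1 or 2, (2) and Hölder's inequality give

$$|\tilde\pi(f)-\pi(f)|=|\mathrm{Cov}_\pi(f,1-F)|/\pi(F)\le C\pi(|x|^3).$$

Apply this to $p$ and $p^I$. Selection then changes $\alpha$ and $\beta$ by $O(u+|I|^3+\sigma^3)$. It multiplies $u$ by at most $1/p^I(F)\le1+C(|I|^2+u^{2/3})$. Denote the values after selection by $\tilde u,\tilde\alpha,\tilde\beta$.

Condition on gene $i$ of the child lying in $I$. The parent supplying that gene has law $\tilde p^I$, the other has law $\tilde p$, and the mask keeps its law. All three are independent. Every other gene comes from the supplier of gene $i$ with probability at most $1-r$. The values after crossover therefore satisfy

$$u'\le(1-r)\tilde u+C\sigma^3,\qquad\alpha'\le(1-r)\tilde\alpha,\qquad\beta'\le(1-r)\tilde\beta+C\tilde\alpha .$$

The last term covers masks for which exactly one of $\xi,\xi'$ accompanies gene $i$. Choosing $\omega$ and then $\delta_0$ small proves (i).

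Crossover preserves the law of each gene, so $G(p)(I)/p(I)=p^I(F)/p(F)$. By (2), $\log p^I(F)=-p^I(Q)+O(u+|I|^3)$. Also

$$Q(x)=|x_i|^2/2-x_i\cdot(Jx)_i+Q(0,x_{-i}).$$

Replacing $x_i$ by $a$ costs $O(w(\rho+w))$. Replacing the conditional moments of $x_{-i}$ by unconditional ones costs $O(\alpha+\beta)$. This proves (ii).

For (iii), selection changes the covariance by $O(\sigma^3)$, and crossover multiplies it by the probability that the two genes stay together. □

### 3.2 The infinite population

Let $m_t$ and $\sigma_t$ be the values of $m$ and $\sigma$ in generation $t$, and let $\|\cdot\|_t$ be the $L^3$ norm in that generation. Define

$$y_t=\frac1t\sum_{s<t}m_s,\qquad z_t=Jy_t,\qquad W_t=1+\sum_{s<t}\sigma_s^3,\qquad e_t=\Big(\frac{W_t}t+|y_t|^3\Big)^{1/2}.$$

These definitions give the identity

$$y_{t+1}=\Big(\mathrm{Id}-\frac H{t+1}\Big)y_t+\frac{m_t-z_t}{t+1}. \tag{3}$$

Suppose that the hypotheses of Lemma 3.3(i) hold for a point $a$ from generation $T$ on. Summing (i), and then (ii), yields

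$$\log\frac{\mu_t(a)}{\mu_T(a)}=\sum_{s=T}^{t-1}\Big[\varphi_i(\mu_s)-\frac{|a|^2}2+a\cdot(Jm_s)_i\Big]+O\Big(\ell(\mu_T,a)+t|a|^3+\sum_{s=T}^{t-1}\sigma_s^3\Big). \tag{4}$$

Below, $C_{t,i}$ denotes a normalizing term that does not depend on $a$.

**Lemma 3.4** *Let the problem be convergent. There is $\delta_1>0$ such that, uniformly in $|a|\le\delta_1$, the hypotheses of Lemma 3.3(i) hold for all large $t$, and $\ell(\mu_t,a)\le C|a|^3+o(1)$. For these $a$ and $t$,*

$$\log\mu_t(a)=C_{t,i}-\tfrac t2|a-z_{t,i}|^2+O(t|a|^3+W_t), \tag{5}$$

$$\mu_t(a)\le Ct^{d_i/2}\exp\big(-\tfrac t4|a-z_{t,i}|^2+Cte_t^2\big),\qquad\mu_t(|x_i|>\delta_1)\le e^{-ct}, \tag{6}$$

$$\|x-z_t\|_t\le C_0e_t . \tag{7}$$

**Proof:** The conditional law $\mu_{s+1}^a$ arises from $\mu_s^a$ by reweighting with $F$ and then applying a Markov kernel. The kernel replaces the genes that the mask separates from $i$ by those of an independent sample from $\tilde\mu_s$. Let $(X_s)$ be the chain with these kernels, started from $\mu_t^a$. Then

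$$\prod_{s=t}^{t+j-1}\mu_s^a(F)=E\prod_{s=t}^{t+j-1}F(X_s). \tag{8}$$

We have $E|X_s|^2\le|a|^2+C(1-r)^{s-t}+C\sup_{s'\ge t}\sigma_{s'}^2$. Take logarithms in (8), and use Jensen's inequality on the right and (2) on both sides. This gives

$$\frac1j\sum_{s=t}^{t+j-1}\mu_s^a(|x|^2)\le C\Big(\frac1j+|a|^2+\sup_{s\ge t}\sigma_s^2\Big).$$

Convergence means that $\sigma_s\to0$. Choose $j$ and $t$ large and $\delta_1$ small. Then for each $|a|\le\delta_1$, some $s<t+j$ with $s\ge t$ has $\ell(\mu_s,a)\le\delta_0$. Lemma 3.3(i) applies from then on and gives the bound on $\ell$. Formula (5) follows from (4) with one fixed $T$.

Shrink $\delta_1$ so that the term $O(t|a|^3)$ in (5) is at most $t|a-z_{t,i}|^2/4+Ct|y_t|^3$ in absolute value. The ball of radius $t^{-1/2}$ about $z_{t,i}$ has mass at most 1, and $te_t^2\ge1$. Hence $e^{C_{t,i}}\le Ct^{d_i/2}e^{Cte_t^2}$, which proves the first part of (6). The second follows from $\mu_s(F)\to1$ and the general inequality

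$$G(p)(|x_i|\ge h)\le e^{-c_0h^2}\,p(|x_i|\ge h)/p(F). \tag{9}$$

Integrating (6), with a split at distance $Ce_t$ from $z_{t,i}$, proves (7). □

**Lemma 3.5** *Fix $C_0$ and $0<\gamma<\min(\lambda,1/2)$ with $\gamma\ne1/3$. Put $\Phi_t=|y_t|^2+W_t/t$. Let $A\le1$, and suppose that (7) holds at every $t\ge T$ with $\Phi_t\le A$. If $\Phi_T\le cA$, then for all $t\ge T$,*

$$\Phi_t\le C\Phi_T(T/t)^{2\gamma}\le A,\qquad e_t^2\le W_T/t+C\Phi_T^{3/2}(T/t)^{\min(1,3\gamma)}.$$

*Here $c$ and $C$ do not depend on $A$ or $T$.*

**Proof:** Put $V_t=W_t/t$ and fix $\gamma'\in(\gamma,\lambda)$. While $\Phi_t$ is small, $t\ge1/\Phi_t$ is large, and (7) gives $\sigma_t\le C\Phi_t^{1/2}$. By (3),

$$(t+1)(|y_{t+1}|^2-|y_t|^2)\le-2\gamma'|y_t|^2+CV_t+C\Phi_t^{3/2},$$

$$(t+1)(V_{t+1}-V_t)=\sigma_t^3-V_t\le-V_t+C\Phi_t^{3/2}.$$

Since $2\gamma<1$, there is a large constant $K$ such that each step multiplies $|y_t|^2+KV_t$ by at most $1-2\gamma/(t+1)$. Induction gives the first bound. Summing $\sigma_s^3\le C\Phi_s^{3/2}$ gives the second. □

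**Proof of Theorem 3.1 for $\mu_t$:** Convergence gives $\Phi_t\to0$, so Lemma 3.5 applies.

Let $\lambda<1/2$, and take $\gamma>2\lambda/3$. Then $e_t=O(t^{-\lambda-c})$. Solving (3) in an eigenbasis of $H$ shows that $t^\lambda y_t$ tends to some $y_\infty$ with $Hy_\infty=\lambda y_\infty$. By (7), the claims in (b) about $\mu_t$ hold with $v=Jy_\infty=(1-\lambda)y_\infty$.

Let $\lambda>1/2$, and take $\gamma>1/3$. Then $e_t=O(t^{-1/2})$, and (3) and (7) give the same bound for $y_t$ and $\sigma_t$. Apply (4) with $T$ fixed and $|a|\le L/\sqrt t$. As $t\to\infty$, the variation of $\log\mu_T(a)$ over this range vanishes, as does that of the omitted terms with $s<T$. The error in (4) becomes arbitrarily small if $T$ is large.

Together with (6), this shows that the density of $\sqrt t(x_i-z_{t,i})$ tends locally uniformly to the standard normal density, with convergence of moments. Thus $m_t-z_t=o(t^{-1/2})$, and (3) gives $y_t=o(t^{-1/2})$. By Lemma 3.3(iii), covariances between genes are $O(t^{-3/2})$. Therefore $g(\mu_t)=\mu_t(Q)+O(\sigma_t^3)\sim k/(2t)$. □

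Formula (8) also gives a test for convergence on large search spaces. Suppose that, for every $i$, we have $F(0,x_{-i})>F(x)$ whenever $x_i\ne0$. This covers selection alone and sums of functions of single genes. When the chain starts in generation 0, the law of $(X_{s,-i})_s$ does not depend on $a$. By compactness, for each $h>0$ we have $F(a,\cdot)\le e^{-c}F(a',\cdot)$ whenever $|a|\ge h$ and $a'$ is close enough to $0$. Hence $\mu_t(a)\le e^{-ct}\mu_t(a')$, and the problem is convergent.

### 3.3 Small search spaces

Let $\mathfrak m(s,z)$ be the mean of the density on $B$ proportional to $e^{-s|x-z|^2/2}$. Consider

$$Y'(s)=\mathfrak m(s,JY(s)/s),\qquad Y(0)=0,\qquad y(s)=Y(s)/s. \tag{10}$$

The density involved is proportional to $\exp(-s|x|^2/2+x\cdot JY)$, so the equation is analytic also at $s=0$.

**Lemma 3.6** *For every box, $y(s)\to0$, and $y^\circ=\lim s^\lambda y(s)$ exists and satisfies $Hy^\circ=\lambda y^\circ$. For almost every box, $y^\circ\ne0$.*

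**Proof:** Let $\hat x$ be the point of $B$ nearest to $z=Jy$. The divergence theorem on the convex set $B$ gives $sE[(x-\hat x)\cdot(x-z)]\le k$. Since $(x-\hat x)\cdot(\hat x-z)\ge0$ on $B$, we get $|\mathfrak m-\hat x|\le\sqrt{k/s}$.

The point $\hat x$ minimizes $Hy\cdot(x-y)+|x-y|^2/2$ over $B$. Since $0$ and $y$ lie in $B$, we may compare it with $x=(1-\lambda)y$ to obtain

$$Hy\cdot(\hat x-y)\le-2\lambda Q(y)+\lambda^2|y|^2/2\le-\lambda Q(y).$$

As $sy'=\mathfrak m-y$, it follows that $s\frac d{ds}Q(y)\le-\lambda Q(y)+Cs^{-1/2}$. Hence $y\to0$.

For small $z$ and large $s$, we have $\mathfrak m(s,z)=z+O(e^{-cs})$. To see this, write the integrals defining $\mathfrak m$ over $[-1,1]^k$ and extend them to Gaussian integrals over $\mathbb R^k$. This estimate is uniform for complex $z$ near $0$ and complex $(M,\theta)$ near a given real value. For large $s$, therefore, $sy'=-Hy+O(e^{-cs})$. So $s^\lambda y(s)$ converges to a point of the $\lambda$-eigenspace, uniformly on a complex neighborhood of the parameters.

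It follows that $y^\circ$ is real analytic on the connected set of parameters. It remains to show that it is not identically zero. Take $M=\mathrm{Id}$ and $\theta=\tau\mathbf e$, where $H\mathbf e=\lambda\mathbf e$ and $|\mathbf e|=1$. At $\tau=0$ the solution is $Y\equiv0$. Let $f(s)$ be the variance of the density on $[-1,1]$ proportional to $e^{-sx^2/2}$. Differentiating (10) at $\tau=0$ gives $\partial_\tau Y=Z\mathbf e$, where

$$Z'=(1-\lambda)fZ+1-sf,\qquad Z(0)=0 .$$

Integration by parts shows that $0<1-sf(s)=O(e^{-cs})$. Thus $Z>0$, and $Z(s)\ge cs^{1-\lambda}$ for $s\ge1$. Consequently $\partial_\tau y^\circ\ne0$. □

**Proof of Theorem 3.2:** On $\delta B$ with $\delta$ small, the hypotheses of Lemma 3.3(i) always hold, and $\ell(\mu_0,a)=O(\delta^3)$. So (4) holds with $T=0$ for every $a$, with constants independent of $\delta$. This has two consequences.

First, the proof of (7) applies, with $C_0$ independent of $\delta$, whenever each ball of radius $t^{-1/2}$ about $z_{t,i}$ lies in $\mathcal S_i$. This is so whenever $\Phi_t\le A:=c_B\delta^2$, for a suitable $c_B>0$.

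Second, for fixed $L$ and $t\le T:=\lfloor L/\delta^2\rfloor$, the error in (4) is $O(L\delta)$. The vectors $\delta ty_t$ then form an Euler scheme for (10), with step $\delta^2$ and an error $O(L\delta)$ in the vector field. As $\delta\to0$,

$$y_T/\delta\to y(L),\qquad W_T\to1,\qquad\Phi_T/\delta^2\to|y(L)|^2+1/L .$$

For large $L$ and small $\delta$, Lemma 3.5 applies and proves convergence.

Now let $\lambda<1/2$ and $y^\circ\ne0$, and take $\gamma>2\lambda/3$. Project (3) onto the $\lambda$-eigenspace. The projection of $y_T$ has length at least $\delta(|y^\circ|L^{-\lambda}/2-o(1))$. The later errors, carried back to time $T$, total at most

$$C\sum_{t\ge T}(t/T)^\lambda e_t/t\le C\big((W_T/T)^{1/2}+\Phi_T^{3/4}\big)=\delta\big(CL^{-1/2}+o(1)\big),$$

with $C$ independent of $L$. For large $L$ and small $\delta$ they cannot cancel that projection. Hence $y_\infty\neq0$ and $v\ne0$. □

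### 3.4 Sampling errors

From now on the problem is convergent, $\lambda\ne1/2$, and $m_t,\sigma_t,y_t,z_t,W_t,e_t$ refer to $p_t$. Let $\rho_t$ be the largest norm of a gene present in $P_t$. This quantity never increases. *With high probability* means with probability $1-O(n^{-2})$.

We use the inequalities of Bernstein and Hoeffding, and their martingale form [6]: if a martingale starts at $0$, has increments bounded by $M$, and has total conditional variance at most $V$, then its absolute value reaches $h$ with probability at most $2\exp(-h^2/(2V+2Mh))$.

Put $\gamma_*=\min(\lambda,1/2)$. Fix a horizon $N\le n$, with $N^{1-2\lambda}=O(\log n)$ if $\lambda<1/2$. Fix $\chi>0$ and a mesh $w$ with

$$nw^d\ge n^\chi,\qquad w\sqrt{N\log n}\to0 .$$

A *cell* is a cube $I$ of the grid of side $w$ in $\mathbb R^{d_i}$ with $|I|\le\delta_1$. It is *established* at time $t$ if

$$\sum_{s<t}\frac1{np_s(I)}\le n^{-\chi}.$$

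**Lemma 3.7** *Given $K$, there is $L_0$ such that the following holds with high probability for each sufficiently large fixed $T$.*

*(i) For $s\le T$, the measure $p_s$ tends weakly to $\mu_s$. Uniformly over cells $I$ and $a\in I$, we have $p_s(I)=(1+o(1))w^{d_i}\mu_s(a)$ and $\ell(p_s,I)=\ell(\mu_s,a)+o(1)$.*

*Further, let $t\in[T,N]$ be any time such that $\sigma_s\le Ks^{-\gamma_*}$ for $T\le s<t$. Then:*

*(ii) $\rho_s^2\le C(\log n)/(s+1)$ for all $s\le t$.*

*(iii) $p_t(|x_i|\ge h)\le Ce^{-cth^2}+CN(\log n)/n$ for all $h\ge L_0t^{-\gamma_*}$.*

*(iv) For every cell $I$ established at time $t$ and every $a\in I$, formula (4) holds for $\log(p_t(I)/p_T(I))$, with $p$ in place of $\mu$ and an additional error $o(1)$.*

*The constants $c$ and $C$ do not depend on $T$.*

**Proof:** (i) We show by induction on $s$ that, for each continuous $f$, we have $p_s(f)-\mu_s(f)=o(1)$ and $p_s(f1_I)-\mu_s(f1_I)=o(w^{d_i})$ uniformly in $I$. Selection preserves these properties. Crossover preserves them for monomials, since $G(p)(f1_I)$ is then a finite combination of products $\tilde p(f_11_I)\tilde p(f_2)$. Uniform approximation extends this to continuous $f$. Sampling preserves them by Bernstein's inequality, because $nw^{d_i}\ge n^\chi$.

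(ii) Condition on $P_0$. Here and in (iii), it suffices to let $h$ range over the at most $bn$ gene norms present in $P_0$. Put $R_s=-\sum_{s'<s}\log p_{s'}(F)$. By (9), the process $p_s(|x_i|\ge h)\exp(c_0h^2s-R_s)$ is a nonnegative supermartingale. With high probability, all these processes stay below $n^4$. A nonzero frequency is at least $1/n$, so $c_0\rho_s^2s\le R_s+5\log n$. Finally, $R_s\le C\sum_{s'<s}\sigma_{s'}^2=O(\log n)$.

(iii) Put $s_0=\max(T,\lceil t/2\rceil)$, $\tau=c_0h^2/4$ and $Z_s=np_s(|x_i|\ge h)$. If $L_0$ is large, then $p_s(F)\ge e^{-2\tau}$ for $s_0\le s<t$. By (9), $Z_{s+1}$ is then conditionally binomial with mean at most $e^{-2\tau}Z_s$. For $0\le\vartheta\le\tau$ this gives

$$E[e^{\vartheta Z_{s+1}}\mid P_s]\le\exp(\vartheta e^{-\tau}Z_s).$$

Iterating, on the event that the bound on $p_s(F)$ holds, and applying Markov's inequality gives $Z_t\le e^{-\tau(t-s_0)}Z_{s_0}+C(\log n)/\tau$ with high probability. If $s_0>T$, this is the claim. If $s_0=T$, use also $p_T(|x_i|\ge h)\le Ce^{-cTh^2}$. That bound follows from (i) and (6), since $z_T$ and $e_T$ are $O(T^{-\gamma_*})$ for the infinite population.

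(iv) Put $\pi_s=G(p_s)(I)\ge cp_s(I)$ and $\eta_s=p_{s+1}(I)/\pi_s-1$. Consider the steps $s$ for which $I$ is established at time $s+1$, a condition determined by $P_0,\dots,P_s$. Each $\eta_s$ is a sum of $n$ conditionally independent centered terms. Both the size of each term and their total variance are at most $1/(n\pi_s)$. With high probability, therefore,

$$\eta_s^2\le\frac{C\log n}{n\pi_s},\qquad\Big|\sum_{s=T}^{t-1}\eta_s\Big|\le C(n^{-\chi}\log n)^{1/2}.$$

So $\sum_s\log(1+\eta_s)=o(1)$ and $p_{s+1}(I)\ge cp_s(I)$.

Given which children have gene $i$ in $I$, those children are independent with law $G(p_s)^I$. Hoeffding's inequality, applied to them and to the whole population, gives

$$\ell(p_{s+1},I)\le\ell(G(p_s),I)+C\rho_s\Big(\frac{\log n}{np_s(I)}\Big)^{1/2}.$$

By (ii) and the Cauchy–Schwarz inequality, the last terms sum to $o(1)$. Thus the linkage stays below $\delta_0$. Also $\sum_sw(\rho_s+w)=o(1)$. Summing Lemma 3.3 now proves (iv). □

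### 3.5 Finite populations above the threshold

**Proof of Theorem 3.1(a) for $p_t$:** We may assume $\varepsilon_0<\kappa$. Take $N=\lfloor n^{\kappa-\varepsilon_0}\rfloor$, $\chi=\varepsilon_0/(2d+4)$ and $w=N^{-1/2}n^{-\chi}$. Fix $\varepsilon\in(0,1/b)$. We choose $L$ large, then $T$ large, and then let $n\to\infty$. On the event of Lemma 3.7, we prove the following by induction on $t\in[T,N]$.

- (A) $|y_t|\le\varepsilon t^{-1/2}$.
- (B) For every $i$, the first, second and third absolute moments, and the signed first and mixed second moments, of $\sqrt t(x_i-z_{t,i})$ are within $(\lambda-\frac12)\varepsilon/(2k)$ of the standard normal ones.
- (C) $p_t(I)\ge c_L(w\sqrt t)^{d_i}$ for every cell meeting the ball $|a|\le L/\sqrt t$.

Statements (A) and (B) imply $\sigma_t\le Kt^{-1/2}$, with $K$ depending only on the dimensions. They also imply $|m_t-z_t|\le(\lambda-\frac12)\varepsilon/(2\sqrt t)$.

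Assume the statements for all earlier times from $T$ on. Statement (A) follows from (3), or from Section 3.2 and Lemma 3.7(i) when $t=T$.

A cell meeting the ball in (C) also met the corresponding earlier balls. Hence

$$\sum_{s<t}\frac1{np_s(I)}=O\Big(\frac1{nw^{d_i}}\sum_{s=1}^Ns^{-d_i/2}\Big)=O\big(n^{-1+d\chi}N^{1/\kappa}\log n\big)=o(n^{-\chi}),$$

so the cell is established and Lemma 3.7(iv) applies. For large $T$, Section 3.2 shows that $\sqrt Tx_i$ has a nearly standard normal density under $\mu_T$. It also shows that $\sqrt T|y_T|$ and the linkage of this cell at time $T$ are small. The remaining errors in (4) are $O((L^3+K^3)T^{-1/2})$. On these cells, therefore,

$$\log p_t(I)=C_{t,i}-\tfrac t2|a-z_{t,i}|^2$$

up to an error that is arbitrarily small for large $T$, uniformly in $t$.

By Lemma 3.7(ii)–(iii), the rest of the population contributes $o_{L\to\infty}(1)+O(N(\log n)^{5/2}/n)$ to the mass and to the rescaled moments. This proves (B) and (C), and completes the induction.

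Sampling changes a covariance by $O(\rho_s^2\sqrt{(\log n)/n})=o(1/s)$ with high probability. By Lemma 3.3(iii), covariances between genes are then at most $\varepsilon/t$ for large $T$. Hence $|t\,g(p_t)-k/2|\le C\varepsilon$ on $[T,N]$. Lemma 3.7(i) covers $t<T$, and $\varepsilon$ was arbitrary. This proves the claim about $E[g(p_t)]$.

After generation $N$ the gap is at most $C\rho_N^2$. So $\Gamma_n=O((\log n)/N)$, which is the required upper bound.

*Lower bound for $d\ge2$.* Fix a gene of dimension $d$. With probability bounded away from zero, none of its initial values has norm below $n^{-1/d}$. No new values are created, so $\Gamma_n\ge cn^{-2/d}$.

*Lower bound for $d=1$.* Put $h=n^{-1/2-3\varepsilon_0}$, and for the first gene let $I_j=[(2j-1)h,(2j+1)h)$, where $0\le j\le n^{2\varepsilon_0}$. Let $P_0'$ be obtained from $P_0$ by exchanging $I_0$ and $I_j$ by translation. It has the same law as $P_0$.

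Call the record of parents and masks up to time $N$ the *pedigree*. For a fixed pedigree, the frequency of $I_0$ starting from $P_0$ equals that of $I_j$ starting from $P_0'$. Since $|\nabla\log F(x)|\le C|x|$, the exchange alters the log-probability of each parent choice in generation $s$ by at most

$$\Delta_s=Cn^{-1/2-\varepsilon_0}\sqrt{(\log n)/(s+1)},$$

as long as Lemma 3.7(ii) holds. The conditional mean of this alteration is $O(\Delta_s^2)$, and $2n\sum_s\Delta_s^2=O(n^{-2\varepsilon_0}\log^2n)$. By the martingale inequality, the likelihood ratio of the pedigree is at most 2 with high probability. Hence $E[p_N(I_0)]\le2E[p_N(I_j)]+O(n^{-2})$. Averaging over $j$ gives $E[p_N(I_0)]=O(n^{-2\varepsilon_0})$.

With high probability, all fitness ratios from time $N$ on are at most $1+\tau$, where $\tau=C(\log n)/N$. If $p_t(I_0)=f$, then

$$G(p_t)(I_0)\le f+\tau f(1-f)\le\frac{1-e^{-3\tau f}}{1-e^{-3\tau}}.$$

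The second inequality follows by comparing second derivatives, since both sides agree at $0$ and $1$. Thus $1-\exp(-3\tau np_t(I_0))$ is a supermartingale for $t\ge N$. The probability that a value in $I_0$ takes over is at most $C\tau nE[p_N(I_0)]+O(n^{-2})=o(1)$. Therefore $\Gamma_n\ge ch^2=cn^{-1-6\varepsilon_0}$. □

### 3.6 Finite populations below the threshold

**Proof of Theorem 3.1(b) for $p_t$:** Let $v\neq0$. Put $\zeta_t=vt^{-\lambda}$ and, for a value $a$ of gene $i$,

$$\psi_t(a)=-\tfrac t2|a-\zeta_{t,i}|^2 .$$

This will approximate the logarithm of the frequency of $a$. From $Hv=\lambda v$ we obtain

$$\partial_t\psi_t(a)=-\tfrac12|a-\zeta_{t,i}|^2-\lambda\,\zeta_{t,i}\cdot(a-\zeta_{t,i})=Q(\zeta_t)-Q(a,\zeta_{t,-i}). \tag{11}$$

*Choice of horizon.* We need a time at which the optimal values are extinct, although the values near $\zeta_t$ have always been plentiful. Let

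$$h_*=\max_{0\le x\le1}x^{1-2\lambda}(1-x^\lambda)^2<1,$$

and fix $\nu\in(1,1/h_*)$. Define $N$, up to rounding, by

$$\tfrac12\max_i|v_i|^2\,N^{1-2\lambda}=\nu\log n .$$

Take $w=N^{-2}$, $\chi=(1-\nu h_*)/4$, $K=|v|+1$ and $L=\max(L_0,K+1)$.

The *window* at time $t$ consists of the cells meeting the ball $|a|\le Lt^{-\lambda}$. A cell of the window, with center $a$, is *central* if $\psi_t(a)\ge-c_1\log n$. For $s\le t\le N$, the definition of $h_*$ and the triangle inequality give

$$\sqrt{-\psi_s(a)}\le\sqrt{(\nu h_*+o(1))\log n}+\sqrt{-\psi_t(a)} .$$

So we can fix $c_1>0$ such that central cells satisfy

$$\psi_s(a)\ge-(1-3\chi)\log n\qquad(1\le s\le t). \tag{12}$$

We can also fix $c_2>0$ such that, up to time $t_1=\lfloor c_2N\rfloor$, every cell of the window is central.

*The induction.* Fix $\eta>0$ with $2\lambda+4\eta<\min(1,3\lambda)$. We choose $\varepsilon$ small, then $T$ large, and then let $n\to\infty$. The implied constants below depend on neither $\varepsilon$ nor $T$. We claim that for $T\le t\le N$,

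$$|t^\lambda y_t-y_\infty|\le\varepsilon,\qquad\|x-z_t\|_t\le t^{-\lambda-\eta}. \tag{13}$$

Assume (13) at the times $s\in[T,t)$. At those times $\|x-\zeta_s\|_s=O(\varepsilon s^{-\lambda})$ and $\sigma_s\le Ks^{-\lambda}$. By (3), each step increases $|s^\lambda y_s-y_\infty|$ by at most $O(s^{-1-\eta})$. Its initial value is small for large $T$, so the first part of (13) holds at time $t$. The second part takes three steps.

*Central cells are established.* Let $I$ be a cell of the window, with center $a$. By (11), the term in brackets in (4) equals $\psi_{s+1}(a)-\psi_s(a)+O(\varepsilon s^{-2\lambda})$. The error in (4) and $\log p_T(I)$ are both $o(\log n)$. So if $I$ is established at a time $s\in[T,t]$, then

$$\log p_s(I)=\psi_s(a)+O(\varepsilon\log n). \tag{14}$$

For a central cell, (12), (14) and induction on $s$ give $p_s(I)\ge n^{-1+2\chi}$ for all $s\le t$. The cell remains established throughout this induction because $Nn^{-2\chi}\le n^{-\chi}$.

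*An upper bound for every cell.* Suppose $t\ge t_1$. We show that every cell of the window satisfies

$$\log p_t(I)\le\psi_t(a)+O(\varepsilon\log n). \tag{15}$$

The window shrinks with time, so (14) holds for $I$ at time $t_1$. For $t_1\le s<t$, Lemma 3.7(ii) gives $\rho_s=O(N^{-\lambda})$. Put

$$U_s(x)=N^{-\lambda}\sum_{j\ne i}|x_j-\zeta_{s,j}|,$$

which is $O(N^{-2\lambda})$ on $P_s$. If $x\in P_s$ and $x_i\in I$, then (2) and (11) give

$$\log\frac{F(x)}{p_s(F)}\le\psi_{s+1}(a)-\psi_s(a)+C_1U_s(x)+O(\varepsilon N^{-2\lambda}).$$

For a child that receives gene $i$ from $x$, the expected value of $U_{s+1}$ is at most $(1-r)U_s(x)+O(\varepsilon N^{-2\lambda})$. Hence the weighted frequency $Z_s=p_s\big((1+2C_1U_s/r)1_I\big)$ satisfies

$$E[Z_{s+1}\mid P_0,\dots,P_s]\le Z_s\exp\big(\psi_{s+1}(a)-\psi_s(a)+O(\varepsilon N^{-2\lambda})\big).$$

Stop the resulting supermartingale when (13) or the bound on $\rho_s$ first fails, or when $I$ leaves the window. It exceeds $n^\varepsilon$ times its initial value with probability at most $n^{-\varepsilon}$. There are only $(\log n)^{O(1)}$ cells. So, outside one event of probability $O(n^{-\varepsilon/2})$, the bound (15) holds at every stage of the induction.

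*Closing the induction.* On central cells, combine Lemma 3.7(iv) with (5) at time $T$. This gives

$$\log p_t(I)=C_{t,i}-\tfrac t2|a-z_{t,i}|^2+O(t|a|^3+W_t).$$

The cells within $t^{-1/2}$ of $z_{t,i}$ are central. The argument that led from (5) to (7) therefore shows that central cells contribute $O(e_t^3)$ to $p_t(|x_i-z_{t,i}|^3)$. Here $e_t=O(t^{-\lambda-2\eta})$.

By (15), each other cell of the window has frequency at most $n^{-c_1/2}$. By Lemma 3.7(iii), the mass outside the window is at most $Ce^{-ct^{1-2\lambda}}+CN(\log n)/n$. Since $T$ is large and $t\le(\log n)^{O(1)}$, the second part of (13) follows.

*Extinction.* Choose the gene $i$ with the largest $|v_i|$. Then $\psi_N(0)\sim-\nu\log n$. For small $c_3>0$, every cell meeting the ball $|a|\le c_3N^{-\lambda}$ has $\psi_N\le-\frac{1+\nu}2\log n$. For small $\varepsilon$, (15) makes its frequency less than $1/n$, so the cell is empty.

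With probability $1-O(n^{-\varepsilon/2})$, every chromosome from generation $N$ on therefore satisfies

$$c_3N^{-\lambda}\le|x|\le C\rho_N=O(N^{-\lambda}).$$

By (2), $\Gamma_n=\Theta(N^{-2\lambda})=\Theta\big((\log n)^{-2\lambda/(1-2\lambda)}\big)$. □

## 4 Practical implications

Inverting the formulas for $\Gamma_n$ gives the population size that is necessary and sufficient for a final gap of $\varepsilon$. Table 1 assumes $k\ge2$ and the hypotheses of Theorem 3.1, with a crossover that can separate any two variables.

| Algorithm | Gap of the infinite population | Population size for final gap $\varepsilon$ |
|---|---|---|
| Selection only | $\sim k/(2t)$ | $\varepsilon^{-k/2+o(1)}$ |
| Crossover, $\lambda>1/2$ | $\sim k/(2t)$ | $\varepsilon^{-1+o(1)}$ |
| Crossover, $\lambda<1/2$, $v\neq0$ | $\Theta(t^{-2\lambda})$ | $\exp\Theta(\varepsilon^{-(1-2\lambda)/(2\lambda)})$ |

Table 1: Rate of convergence and population size.

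For example, take $F_q$ with $k=10$ on a typical small box. Selection alone needs about $\varepsilon^{-5}$ chromosomes for every $q$. With crossover, about $\varepsilon^{-1}$ suffice when $q=0.4$, whereas $e^{\Theta(1/\varepsilon)}$ are needed when $q=0.75$. In the latter case the algorithm ends on a chromosome much worse than the best one in its initial population.

The threshold quantifies the effect of rotation observed in [12]. Rotating a two-dimensional quadratic of condition number $h$ by $45^\circ$ gives $\lambda=2/(1+h)$, so the slow regime begins as soon as $h>3$. In any dimension, $\lambda$ is at least the reciprocal of the condition number. A condition number below 2 therefore gives $\lambda>1/2$ under every rotation.

The result also gives a rule for choosing an encoding. Group the variables into genes so that $2H-D$ is positive definite, with the largest gene as small as possible. The population size is then $\varepsilon^{-\max(1,d/2)+o(1)}$. Its exponent depends on the size of the building blocks, as in the models of [7], but the blocks may now interact.

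In the testbed of [5], the sphere $f_1$ has $\lambda=1$. Near $(1,1)$, the function $f_2$ has $\lambda=1-\sqrt{800/802}\approx0.00125$. This is the function on which the classical algorithm falls furthest behind (1), reaching $0.9021$ against a predicted $0.9392$ in the fifth generation. Those short runs used binary encodings and mutation, so the agreement is only qualitative.

Finally, narrowing the search space, as in dynamic parameter encoding [13], does not change $\lambda$. By Theorem 3.2, a run restarted on a small box with $\lambda<1/2$ typically falls into the slow regime again. To change $\lambda$, one must change the coordinates or regroup the variables.

## 5 Discussion and final remarks

Near a smooth optimum, crossover lets each gene be selected separately. If $2H-D$ is positive definite, the optimal value of each gene remains competitive while the others improve. The population then only has to sample each gene well, rather than the whole search space. If $2H-D$ has a negative eigenvalue, the optimal value of some gene is typically at a disadvantage among the current values of the others, and a finite population loses it. Lowering the crossover probability changes constants but not the threshold, because selection near the optimum eventually becomes weak compared with any fixed rate of crossover.

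The analysis has limits. It concerns proportional selection without mutation, and crossover that does not cut within a variable. Its constants depend on the function and the dimension. We have not treated $\lambda=1/2$. On large search spaces, convergence and $v\ne0$ are hypotheses. We expect $v\neq0$ to be generic there too, but have proved this only for small boxes.
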